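# Optimal scaling laws for one-pass learning of the multitask sparse parity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling laws are usually derived for one model and one optimizer, which leaves open whether a better method would obey a better law. We answer this question for one-pass learning of multitask sparse parity. Each skill is the parity of an independent, uniformly random set of $m$ out of $n$ bits, with $3\le m\le n/2$, and takes $\ell=\log_2\binom nm$ bits to describe. A learner is any algorithm that keeps $N$ bits of state while reading $T$ examples. We prove that a skill of frequency $P_k$ costs order $n\ell^2/P_k$ units of the compute $NT$, and that these costs add. For $N\ge4n\ell$ and arbitrary frequencies, we thereby characterize the learnable sets of skills up to absolute constants. For $P_k\propto k^{-(\alpha+1)}$ and $N\ge 4n\ell$, the smallest achievable loss is
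$$\Theta_\alpha\Big(\min\Big\{1,\ (N/\ell)^{-\alpha}+(T/\ell)^{-\frac{\alpha}{\alpha+1}}+\big(NT/n\ell^2\big)^{-\frac{\alpha}{\alpha+2}}\Big\}\Big),$$
uniformly in $n$ and $m$. Compute is thus a bottleneck separate from model size and data. The lower bounds need no complexity assumptions. The matching learner is an explicit algorithm, not a neural network.

## 1 Introduction

The loss of a large neural network often falls as a power of its size, its data and its training compute [1, 2], while individual abilities appear abruptly. One explanation is that the data contain many discrete skills with power-law frequencies [3, 4]. Michaud et al. [4] introduced multitask sparse parity to test this idea.

Nam et al. [5] solved a multilinear model of this problem. They obtained the exponents $\alpha$ for model size, $\alpha/(\alpha+1)$ for time and data, and $\alpha/(\alpha+2)$ for the compute $C=N\times T$. Their model is given the skill functions in advance, so its skills are decoupled by construction. A real learner must find these functions, and it may share its parameters among skills in any way. Do the costs of the skills still add? Could another architecture or optimizer improve the laws? Why should the product $N\times T$ matter at all?

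We answer these questions for all learners that read their data once. These include every network trained in finite precision by online SGD or Adam. Throughout, the skills are independent uniformly random $m$-sparse parities with $3\le m\le n/2$. Our lower bounds hold for every $N$. The matching upper bounds require $N\ge4n\ell$, which is room for about $4\ell$ examples. Our contributions are as follows.

1. *Additive costs.* For arbitrary frequencies, three inequalities determine up to absolute constants which sets of skills can be learned (Theorem 1). The main one is a direct-sum theorem for compute.

2. *Scaling laws.* We determine the optimal loss jointly in $N$ and $T$, with its dependence on $n$ and $m$ (Theorem 2). The exponents of [5] cannot be improved. The law has a third term, which rules out an additive formula $F(N)+G(T)$ with accuracy uniform in $n$.

3. *Predicting emergence.* Under power-law frequencies, the earliest time at which $K$ skills can be acquired changes from order $K^{\alpha+1}$ to order $K^{\alpha+2}$ at $K\approx N/(n\ell)$. At that point the learned skills fill only about a $1/n$ fraction of the model (Corollary 3).

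4. *The cost of discovering a skill.* The main tool is an inequality proved by drawing $\Theta(n)$ samples from a posterior (Lemmas 3–5). For a single skill it shows that learning from $O(\ell)$ examples requires $\Omega(n\ell)$ bits. This is tight even for $m=3$, the case used in the experiments of [5].

## 2 Setup

Logarithms are in base 2. Appendix A lists the notation.

**Multitask sparse parity problem.** Fix $3\le m\le n/2$ and put $\ell=\log\binom nm>4$. There are finitely or countably many skills, with frequencies $P_k>0$ summing to one. Skill $k$ has a hidden support $s_k\in\mathbb F_2^n$. The supports are independent and uniform among vectors of weight $m$, so repeats are allowed.

Given the supports, the examples $(k_t,x_t,y_t)$ are i.i.d. The index $k_t$ has law $P$, the input $x_t$ is independently uniform in $\mathbb F_2^n$, and $y_t=x_t\cdot s_{k_t}\in\mathbb F_2$.

**One-pass learners.** An $(N,T)$-learner has states $M_0,\dots,M_T\in\{0,1\}^N$. The state $M_t$ is an arbitrary function of $t$, $M_{t-1}$ and example $t$. The real-valued predictor $f(k,x)$ is an arbitrary function of $M_T$.

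These functions and $M_0$ may depend on $n$, $m$, $P$ and an independent random seed $\omega$, which is not charged to $N$. For a network, $N$ counts the bits in its trainable weights, optimizer state and any replay buffer. Time counts examples, so the data size equals $T$. Following [5], compute is $C=NT$.

**MSE loss.** With target scale one, the skill losses and total loss are
$$\mathcal L_k=\tfrac12\,\mathbf E_x\big(f(k,x)-(-1)^{x\cdot s_k}\big)^2,\qquad \mathcal L=\sum_kP_k\mathcal L_k .$$
We write $\mathcal L^*(N,T)$ for the infimum of $\mathbf E\mathcal L$ over all $(N,T)$-learners. The expectation is over the supports, examples and seed.

**Acquired skills.** The zero predictor has $\mathcal L_k=1/2$. A learner *acquires* skill $k$ if $\mathbf E\mathcal L_k\le1/4$.

## 3 Buffer learner

The following learner turns out to be optimal up to constants. It is given a list of $K$ skills, numbered $1,\dots,K$, and has $R=\lfloor N/(4n\ell)\rfloor$ buffers.

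A free buffer goes to the first skill on the list that has not yet had one. It collects $\lceil\ell\rceil+1$ examples of that skill. If exactly one vector of weight $m$ is consistent with them, the learner records this vector and frees the buffer. Otherwise it empties the buffer and tries again. The predictor uses the recorded parity on finished skills and is zero elsewhere.

**Lemma 1.** *If $N\ge4\ell\max\{n,K\}$, the buffer learner fits in $N$ bits and never records a wrong support. The time $\theta_k$ at which it finishes skill $k\le K$ satisfies*
$$\mathbf E\theta_k\le\frac{3\ell}{P_k}+\frac{24n\ell^2}{N}\sum_{j<k}\frac1{P_j}. \tag{1}$$

**Proof.** See Appendix C. ∎

Skill $k$ occupies about $n\ell$ bits for about $\ell/P_k$ steps. The next section shows that no learner can avoid paying the product of these two numbers.

## 4 Scaling laws

**Theorem 1 (The costs of skills add).** *Let $3\le m\le n/2$, let the frequencies be arbitrary, and let $\Sigma$ be a finite nonempty set of skills. Consider the inequalities*
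$$\boxed{\,N\ge c\,\ell\,|\Sigma|,\qquad T\ge c\,\ell\max_{k\in\Sigma}\frac1{P_k},\qquad NT\ge c\,n\ell^2\sum_{k\in\Sigma}\frac1{P_k}.\,} \tag{2}$$

*(a) If an $(N,T)$-learner acquires every skill in $\Sigma$, then (2) holds with an absolute constant $c=c_0>0$.*

*(b) If $N\ge4n\ell$ and (2) holds with $c=96$, then the buffer learner acquires every skill in $\Sigma$.*

**Proof.** See Appendix D for (a) and Appendix C for (b). ∎

The first two inequalities come from counting information. For the third, we cut the stream into windows that are each too short to identify $s_k$. To pass on one bit about $s_k$ from such a window, the learner must also pass on order $n$ bits about the random inputs. Inputs of different skills are independent, so these bits cannot be shared.

For the rest of the main text, let $P_k=k^{-(\alpha+1)}/\zeta(\alpha+1)$ for $k\ge1$, with $\alpha>0$. Define
$$K_*(N,T)=\min\Big\{\frac N\ell,\ \Big(\frac T\ell\Big)^{\frac1{\alpha+1}},\ \Big(\frac{NT}{n\ell^2}\Big)^{\frac1{\alpha+2}}\Big\}.$$

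**Theorem 2 (Optimal joint scaling law).** *For $3\le m\le n/2$, $N\ge4n\ell$ and $T\ge1$,*
$$\mathcal L^*(N,T)=\Theta_\alpha\big(\min\{1,K_*^{-\alpha}\}\big).$$
*The constants depend only on $\alpha$. The lower bound holds for every $N\ge1$.*

**Proof.** See Appendix E, which also proves the corollaries below. ∎

**Table 1: The three regimes of Theorem 2**, for $N\ge4n\ell$ and $K_*\ge1$.

| Bottleneck | Condition | Order of the optimal loss |
|---|---|---|
| Time and data | $N\ge n\ell\,(T/\ell)^{1/(\alpha+1)}$ | $(T/\ell)^{-\alpha/(\alpha+1)}$ |
| Model size | $T\ge n\ell\,(N/\ell)^{\alpha+1}$ | $(N/\ell)^{-\alpha}$ |
| Compute | neither of the above | $(C/n\ell^2)^{-\alpha/(\alpha+2)}$ |

In the multilinear model, the compute law arises where the other two laws cross. Here it holds on a region of its own, which widens with $n$.

**Corollary 1 (Optimal compute).** *Suppose $K_C=(C/n\ell^2)^{1/(\alpha+2)}\ge4n$. Then $\min_{NT\le C}\mathcal L^*(N,T)=\Theta_\alpha(K_C^{-\alpha})$. Every model size in the range $\ell K_C\le N\le n\ell K_C$ attains this order, with $T=\lfloor C/N\rfloor$.*

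The next statement concerns additive laws such as the one fitted in [2].

**Corollary 2 (No uniform additive law).** *Fix $n$ and $m$. If nonnegative functions $F,G$ satisfy $\mathcal L^*\le F(N)+G(T)\le\rho\,\mathcal L^*$ for all $N\ge4n\ell$ and $T\ge1$, then $\rho=\Omega_\alpha(n^{\alpha/(\alpha+2)})$.*

## 5 Predicting emergence

### 5.1 Time and parameter emergence

Let $T_K(N)$ be the least $T$ for which some $(N,T)$-learner acquires all of the first $K$ skills.

**Corollary 3 (Earliest emergence).** *If $N<c_0\ell K$, then $T_K(N)=\infty$. If $N\ge4\ell\max\{n,K\}$, then*
$$T_K(N)=\Theta_\alpha\Big(\ell K^{\alpha+1}+\frac{n\ell^2}{N}K^{\alpha+2}\Big).$$
*Moreover, acquiring these skills from $O(\ell K^{\alpha+1})$ examples requires $N=\Omega_\alpha(n\ell K)$.*

Nam et al. [5] predict later skills by calibrating on the first skill and rescaling time by frequency. For optimal learners, this gives the right order up to $K\approx N/(n\ell)$. Far beyond that point, no one-pass learner can keep to the extrapolated schedule, although the learned supports still fit easily in its state.

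A learner that uses the optimal order of data must also be larger, by a factor of order $n$, than the description of what it learns.

### 5.2 Limitations

Our lower bound does not cover repeated passes over a dataset. We do not treat $m\le2$, and we give no matching upper bound for $N<4n\ell$. The constant $c_0$ is very small, so we determine orders of growth and not numerical prefactors.

The quantity $NT$ does not count arithmetic within a step. The buffer learner's search takes polynomial time for fixed $m$, but we do not claim that gradient descent attains the optimal law.

## 6 Discussion and conclusion

The model of [5] treats skills as separate problems. Theorem 1 shows that, for one-pass learning with $N\ge4n\ell$, doing so loses only a constant factor. The exponents found there therefore belong to the learning problem itself.

Supplying the skill functions in advance does hide one cost. A skill takes $\ell$ bits to store, but about $n\ell$ bits to discover from few examples. This gap produces the compute-limited regime and the change in the emergence exponent. Whether repeated passes can reduce the cost remains open.

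## 7 Related works

Hutter [3], Michaud et al. [4] and Nam et al. [5] derive scaling laws from power-law frequencies of discrete skills. Liu et al. [6] study the role of the optimizer on multitask sparse parity. Laws for particular training algorithms are known for linear regression [7] and for shallow networks learning sums of single-index functions [8]. Theorem 2 instead optimizes over the algorithm.

The closest lower bound is due to Brown, Bun and Smith [9]. They prove $NT=\Omega(nK^2)$ for a problem with $K$ equally frequent subpopulations. Their bound applies to agnostic learning of $K$ single-coordinate rules, where it is tight up to logarithms. They also propose memory as a reason to train a large model and then compress it. For equally frequent parities, Theorem 1 gives $NT=\Omega(n\ell^2K^2)$ with no logarithmic gap, and it also covers arbitrary frequencies. To divide memory among skills we use the information cost of Braverman, Garg and Woodruff [10], conditioned on the hidden parameters as in [9].

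Raz [11] proved that learning one dense parity requires quadratic memory or exponentially many examples. For one sparse parity, Garg, Raz and Tal [13], following [12], show that $\Omega(nm)$ bits or $2^{\Omega(m)}$ examples are needed. For $m\le n^{0.9}$ they also obtain $\Omega(nm^{0.99})$ bits or $m^{\Omega(m)}$ examples. For large $m$ these bounds tolerate much longer streams than ours. They give nothing for constant $m$ and do not grow with the number of skills. Recent sharp single-task results treat noisy parity and Boolean polynomials [14, 15].

Stopping when a posterior becomes concentrated is an idea from this line of work, and Lemma 3 can be viewed as an entropy counterpart of the high-moment argument in [13]. Pairs of posterior samples appear in [14]. Strong data processing inequalities, of which Lemma 5 is an approximate instance, have been used for distributed estimation [16] and memorization [17].

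## A Glossary

| Symbol | Meaning |
|---|---|
| $n,\ m,\ \ell$ | Number of input bits, sparsity, and $\log\binom nm$ |
| $P_k,\ s_k$ | Frequency and support of skill $k$ |
| $N,\ T,\ C$ | Bits of state, number of examples, and their product |
| $M_t,\ \omega$ | State after example $t$, and random seed |
| $H,\ I,\ \mathrm{KL}$ | Entropy, mutual information, and relative entropy |

## B Background

We use the chain rule, data processing and Fano's inequality. They already give the first two inequalities in (2).

**Lemma 2.** *Suppose a learner acquires every skill in $\Sigma$. After enlarging the seed, for each $k\in\Sigma$ there is a function $\hat s_k(M_T,\omega)$ with $\Pr(\hat s_k=s_k)\ge1/2$. Moreover,*
$$N\ge\ell|\Sigma|/4,\qquad TP_k\ge\ell/4\quad(k\in\Sigma). \tag{3}$$

**Proof.** Write $f=f(k,\cdot)$, with Fourier coefficients $\hat f(s)$ and norm $\|f\|^2=\mathbf E_xf^2$. Output $s$ with probability $\hat f(s)^2/\|f\|^2$, or output anything if $f=0$. For $f\ne0$,
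$$1-2\mathcal L_k=2\hat f(s_k)-\|f\|^2\le \hat f(s_k)^2/\|f\|^2 ,$$
and the left side vanishes for $f=0$. Taking expectations gives the first claim.

Fano's inequality now gives $I(s_k;M_T\mid\omega)\ge\ell/2-1\ge\ell/4$. The supports are independent, so these informations sum to at most $N$. The stream without the labels of skill $k$ is independent of $s_k$, and the expected number of those labels is $TP_k$. Hence $I(s_k;M_T\mid\omega)\le TP_k$. ∎

## C Derivation of the upper bound

**Proof of Lemma 1.** Each listed skill has two status bits and a field of $\lceil\ell\rceil$ bits. The field holds either its support or the number of examples in its buffer. These records take at most $2\ell K\le N/2$ bits.

A buffer takes $(\lceil\ell\rceil+1)(n+1)\le2n\ell$ bits, so the buffers take at most $N/2$ bits in total. We keep them in the order of their skills, so no pointers are needed.

The true support is always consistent. A given wrong support survives an attempt with probability $2^{-\lceil\ell\rceil-1}$, so each attempt succeeds with probability at least $1/2$. Skill $j$ therefore holds a buffer for an expected time of at most $2(\lceil\ell\rceil+1)/P_j\le3\ell/P_j$.

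Until skill $k$ receives a buffer, all $R$ buffers are held by earlier skills. Its waiting time is thus at most $1/R$ times the sum of their holding times. Since $R\ge N/(8n\ell)$, (1) follows. ∎

**Proof of Theorem 1(b).** List the skills of $\Sigma$ in any order. By (1) and (2), $\mathbf E\theta_k\le T/2$. Markov's inequality gives $\mathbf E\mathcal L_k=\frac12\Pr(\theta_k>T)\le\frac14$. ∎

## D Rigorous derivation of the lower bound

### D.1 General setup

Define
$$b=\lfloor n/m\rfloor,\quad \lambda=m\log b,\quad r=\lfloor\lambda/30\rfloor,\quad B=2^{\lambda/30},\quad \gamma=2^{-14},\quad q=\lfloor\gamma n\rfloor .$$
We have $b\ge2$ and $n\le2mb\le2^{\lambda+1}$. Also $\lambda\le\ell\le4\lambda$, because $b^m\le\binom nm\le(e(b+1))^m\le b^{4m}$.

If $\lambda$ is bounded, then so is $n$, and multiplying the two bounds in (3) proves the third inequality in (2). We may therefore assume that $\lambda$ exceeds a sufficiently large absolute constant. Since $n\ge\lambda$, we then have $q-1\ge\gamma n/2$.

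**Supports.** Fix $m$ disjoint blocks of $b$ coordinates. Let $\Omega$ be the set of $2^\lambda$ supports with one coordinate in each block. Divide the blocks into three groups, as equally as possible, with $\lceil m/3\rceil$ blocks in the first.

For $a\in\{1,2,3\}$, the *$a$-fibre* of $s$ consists of the elements of $\Omega$ that agree with $s$ on group $a$. For a function $h$ on $\Omega$, let $\langle h\rangle$ be its average and $h^{(a)}(s)$ its average over the $a$-fibre of $s$. Densities on $\Omega$ are taken with respect to the uniform law.

For $m\ge3$ we have $m-\lceil m/3\rceil\ge1+m/4$, so every fibre has at least $b\,2^{\lambda/4}$ elements. Put $\delta=B^2/(b\,2^{\lambda/4})$. Since $m\le\lambda$,
$$n\delta\le2\lambda\,2^{-\lambda/6}\longrightarrow0\qquad(\lambda\to\infty). \tag{4}$$

**Batches.** A batch is a binary matrix $X$ with $p\le r$ rows of the form $(x,y)$. Let $\mathbb Q$ be the uniform law on such matrices, under which the labels are noise. The law $\mathbb P_s$ of a batch labelled by $s$ has density
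$$\phi_s(X)=2^p\,\mathbf 1\{X(s,1)^\top=0\}$$
with respect to $\mathbb Q$.

For $s\ne s'$, the vectors $(s,1)$ and $(s',1)$ are linearly independent. Under $\mathbb Q$, the variables $\phi_s$ are therefore pairwise independent, with mean one and variance at most $B$. Write $h\phi$ for the function $s\mapsto h(s)\phi_s(X)$. Whenever $0\le h\le uB$, it follows that
$$\mathrm{Var}_{\mathbb Q}\big[(h\phi)^{(a)}(s)\big]\le u\delta\,h^{(a)}(s),\qquad \mathrm{Var}_{\mathbb Q}\langle h\phi\rangle\le u\delta\,\langle h\rangle. \tag{5}$$

### D.2 Sampling from the posterior

Let $s$ have any prior on $\Omega$, let $X\sim\mathbb P_s$, and let $M$ be a finite-valued randomized function of $X$. Write $\mathbb P_s^M$ and $\mathbb Q^M$ for its laws when $X$ has law $\mathbb P_s$ and $\mathbb Q$, respectively.

Given $(X,M)$, draw $v_1,\dots,v_q$ independently from the posterior of $s$ given $X$. Let $d=q-\operatorname{rank}_{\mathbb F_2}(v_1,\dots,v_q)$.

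**Lemma 3.** *For every prior,*
$$(q-1)\,\mathbf E_s\,\mathrm{KL}(\mathbb P_s^M\|\mathbb Q^M)\le I(M;X\mid s)+p\,\mathbf Ed .$$

**Proof.** Let $\Delta=p(n+1)-H(X)$, the relative entropy of the marginal law of $X$ from $\mathbb Q$. Put $G=\Delta+I(M;s)$. If $\mathbb P^M$ is the marginal law of $M$, data processing gives
$$\mathbf E_s\mathrm{KL}(\mathbb P_s^M\|\mathbb Q^M)=I(M;s)+\mathrm{KL}(\mathbb P^M\|\mathbb Q^M)\le G .$$

Since $H(X\mid s)=pn$, we have $I(X;s)=p-\Delta$. The Markov chain $s\to X\to M$ then gives $I(X;s\mid M)=p-G$. The $v_i$ are independent given $(X,M)$, and each $(X,M,v_i)$ has the law of $(X,M,s)$. Therefore
$$I(X;v_1,\dots,v_q\mid M)\le q(p-G).$$

Every row of $X$ is orthogonal to all the vectors $(v_i,1)$, and their rank is at least $q-d$. Therefore
$$H(X\mid M,v_1,\dots,v_q)\le p(n+1-q+\mathbf Ed).$$
Adding these two inequalities bounds $H(X\mid M)$. Rearranging, we obtain
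$$qG\le p(n+1)-H(X\mid M)+p\,\mathbf Ed=\Delta+I(M;X)+p\,\mathbf Ed .$$
Finally, $\Delta+I(M;X)=G+I(M;X\mid s)$. ∎

To use the lemma, we must show that the posterior samples have few linear dependencies. Call a nonempty indexed family of vectors a *circuit* if it sums to zero and no nonempty proper subfamily does.

**Lemma 4.** *Let $\nu$ be a measure on $\Omega$ of mass at most one. Suppose its density $g$ satisfies $g\le32B^2$ and $g^{(a)}\le128$ for $a=1,2,3$. Then*
$$\sum_{j=1}^q\binom qj\,\nu^{\otimes j}\{(v_1,\dots,v_j)\text{ is a circuit}\}\le2 .$$

**Proof.** Let $\pi_j$ be the probability that $j$ independent uniform standard basis vectors of $\mathbb F_2^b$ sum to zero. It vanishes for odd $j$. A union bound over pairings gives $\pi_j\le(j/b)^{j/2}$.

By Fourier inversion, $\pi_j$ is the $j$th moment of the mean of $b$ independent signs. It is therefore nonincreasing along even $j$. This implies $\pi_j\le2^{-b/8}$ for $j>b/2$. For $b\ge4$, compare with the index $2\lfloor b/4\rfloor\in[b/4,b/2]$. For $b\le3$, compare with $\pi_2=1/b$.

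*Case $m\ge4$.* Put $m'=\lceil m/3\rceil\ge2$, so that $q\le6\gamma m'b$. A circuit sums to zero on the first group of blocks. Hence term $j$ is at most $\binom qj128^j\pi_j^{m'}$. For $j\le b/2$, this is at most
$$\Big[128e\,\frac qb\Big(\frac jb\Big)^{m'/2-1}\Big]^j\le\big[768e\gamma\,m'2^{1-m'/2}\big]^j\le2^{-j},$$
because $m'2^{1-m'/2}\le3$. The terms with $j>b/2$ sum to at most $129^q\,2^{-bm'/8}\le1$.

*Case $m=3$.* Here $b$ is large, and $g\le32b^{1/5}\le b^{1/4}$. For $j\le\sqrt b$, term $j$ is at most
$$\binom qj b^{j/4}\pi_j^3\le\Big[e\,\frac qb\,b^{1/4}\Big(\frac jb\Big)^{1/2}\Big]^j\le2^{-j}.$$

For larger $j$, join two vectors when their supports meet. The graph of a circuit is connected, since each component sums to zero. The vectors meeting a given one have $\nu$-mass at most $3\cdot128/b$.

There are $j^{j-2}$ labelled trees on $j$ vertices. Summing over them and integrating out one leaf at a time bounds term $j$ by
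$$\binom qj j^{j-2}(384/b)^{j-1}\le b\,(384eq/b)^j\le b\,2^{-j},$$
where we used $q\le6\gamma b$. For large $b$, the sum over $j>\sqrt b$ is at most one. ∎

### D.3 The cost of one batch

**Lemma 5.** *Suppose the prior has density $\mu\le16B$, with $\mu^{(a)}\le32$ for $a=1,2,3$. Then*
$$\mathbf E_s\,\mathrm{KL}(\mathbb P_s^M\|\mathbb Q^M)\le\frac{I(M;X\mid s)+3r}{q-1}.$$

**Proof.** By Lemma 3, it suffices to prove $\mathbf Ed\le3$. The pair $(s,X)$ has density $\mu(s)\phi_s(X)$ with respect to the product of the uniform law and $\mathbb Q$. The posterior density is $\mu\phi/z$, where $z=\langle\mu\phi\rangle$. Call $(s,X)$ *bad* if $z<1/2$ or if $(\mu\phi)^{(a)}(s)>64$ for some $a$.

By (5) and Chebyshev's inequality,
$$\Pr(z<\tfrac12)=\mathbf E_{\mathbb Q}\big[z\mathbf 1\{z<\tfrac12\}\big]\le32\delta .$$
Next let $Y=(\mu\phi)^{(a)}(s)$. Its $\mathbb Q$-mean $\bar Y$ is at most $32$, so $Y>64$ implies $Y\le(Y-\bar Y)^2/16$. Since $Y$ is constant on $a$-fibres, (5) gives
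$$\Pr(Y>64)=\big\langle\mathbf E_{\mathbb Q}[Y\mathbf 1\{Y>64\}]\big\rangle\le\delta .$$
Thus $(s,X)$ is bad with probability at most $35\delta$.

For each $X$, restrict the posterior to the good $s$, without renormalizing. This measure satisfies the hypotheses of Lemma 4.

Deleting one vector lowers the dimension of the space of linear dependencies by at most one. That space is spanned by circuits. Hence $d$ is at most the number of bad $v_i$ plus the number of circuits among the good ones. By (4), $\mathbf Ed\le35q\delta+2\le3$. ∎

### D.4 The cost of one skill

A *relay* has a uniform support $s\in\Omega$ and $W$ rounds. In round $i$, a fresh batch $X_i\sim\mathbb P_s$ arrives, with a fixed number of rows that is at most $r$. A finite-valued message $V_i$ is produced from $X_i$, the earlier messages $\Pi_{i-1}=(V_1,\dots,V_{i-1})$, and fresh randomness. The output $\hat s$ is a function of $\Pi_W$. The *cost* of the relay is
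$$J=\sum_{i=1}^W I(V_i;X_i\mid s,\Pi_{i-1}).$$

**Proposition 1.** *There is an absolute constant $c_1\ge1$ such that every relay satisfies*
$$\Pr(\hat s=s)\le\frac18+c_1\frac{J+W\ell}{n\ell}.$$

**Proof.** We may assume $W\le n$. We extend the notation $\mathbb P_s$ and $\mathbb Q$ to whole runs, with all labels being noise under $\mathbb Q$. Let $\Lambda_i(s)=\mathbb P_s(\Pi_i)/\mathbb Q(\Pi_i)$. For any event $E$ determined by $(s,\Pi_i)$,
$$\Pr(E)=\mathbf E_{\mathbb Q}\langle\Lambda_i\mathbf 1_E\rangle. \tag{6}$$

We maintain a set of *live* supports, determined by the messages and initially equal to $\Omega$. Let $g_i$ equal $\Lambda_i$ on the supports that are live before round $i$, and zero elsewhere. In round $i$ we apply three rules.

1. Remove every $s$ with $g_i(s)>B$.
2. Remove every $s$ with $g_i^{(a)}(s)>2$ for some $a$.
3. If the set $U$ of remaining supports has $\langle g_i\mathbf 1_U\rangle<1/16$, remove all of $U$.

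Let $h_i$ equal $\Lambda_i$ on the supports still live, and zero elsewhere, with $h_0=1$. Either $h_i=0$, or $h_i/\langle h_i\rangle$ satisfies the hypotheses of Lemma 5. Bayes' rule gives
$$g_i(s)=h_{i-1}(s)\,\mathbf E_{\mathbb Q}[\phi_s(X_i)\mid\Pi_i]. \tag{7}$$

If the output is correct, then the true support either survives and is guessed, or is removed. We bound each possibility.

*Survival.* By (6), the probability that $s$ survives and equals $\hat s$ is at most $B2^{-\lambda}$.

*Rule 3.* This rule removes a nonempty set at most once in each run. By (6), it removes the true support with probability at most $1/16$.

*Rule 2.* Fix $a$ and $s$, and put $\xi_i=g_i^{(a)}(s)-h_{i-1}^{(a)}(s)$. By (7), these are martingale differences under $\mathbb Q$. Conditional Jensen and (5) give $\mathbf E_{\mathbb Q}\xi_i^2\le2\delta$. Thus $Y_i=\xi_1+\dots+\xi_i$ satisfies $\mathbf E_{\mathbb Q}Y_W^2\le2\delta W$.

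Since $h_j\le g_j$ for all $j\ge1$, we have $g_i^{(a)}(s)\le1+Y_i$. If $g_i^{(a)}(s)>2$, the whole fibre is removed. All later differences then vanish, and $Y_W=Y_i>1$. It follows that
$$\sum_i g_i^{(a)}(s)\,\mathbf 1\{g_i^{(a)}(s)>2\}\le2Y_W^2 .$$
Take $\mathbb Q$-expectations, average over $s$ and sum over $a$. By (6), Rule 2 removes the true support with probability at most $12\delta n$.

*Rule 1.* Let $\sigma$ be the round in which the true support is removed, or $W$ if it survives. Given $\Pi_{i-1}$, let $D_i(s)$ be the relative entropy of the law of $V_i$ under $\mathbb P_s$ from its law under $\mathbb Q$. Let $J_i(s)$ be the mutual information between $V_i$ and $X_i$ under $\mathbb P_s$, with the same conditioning.

We sum the increments of $\log\Lambda_i$ and apply Lemma 5 to each nonzero $h_{i-1}$, after normalizing it. This gives
$$\mathbf E\log\Lambda_\sigma(s)=\sum_i\mathbf E_{\mathbb Q}\langle h_{i-1}D_i\rangle\le\sum_i\frac{\mathbf E_{\mathbb Q}\langle h_{i-1}(J_i+3r)\rangle}{q-1}\le\frac{J+3rW}{q-1}.$$
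The last step uses $h_{i-1}\le\Lambda_{i-1}$.

For fixed $s$, the variable $\Lambda_\sigma(s)$ is the likelihood ratio of the stopped message sequence. Since $u\log(1/u)\le1$ on $[0,1]$, the negative part of $\log\Lambda_\sigma(s)$ has expectation at most one. Removal by Rule 1 implies $\log\Lambda_\sigma(s)>\lambda/30$, so its probability is at most
$$\frac{30}\lambda\Big(1+\frac{J+3rW}{q-1}\Big).$$

By (4), $B2^{-\lambda}+12\delta n+30/\lambda\le1/16$ for large $\lambda$. Adding the four bounds and using $q-1\ge\gamma n/2$ and $r\le\ell\le4\lambda$ proves the claim. ∎

### D.5 Adding the costs

**Proof of Theorem 1(a).** By Lemma 2, only the third inequality remains. Extend the stream to $2T$ examples, with the state frozen after time $T$.

Generate each $s_k$ by first choosing $m$ disjoint blocks of size $b$ uniformly at random, and then choosing one uniform coordinate from each block. Do this independently for different skills. By symmetry, the supports have the required law.

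Let $Z$ consist of the seed, all blocks, all supports, and the indices $k_1,\dots,k_{2T}$. Given $Z$, the inputs $x_t$ are independent and uniform, and $M_t$ is a function of $(M_{t-1},x_t)$. Write $I_Z$ for mutual information under this conditional law.

*Step 1: dividing the memory.* Following [9, 10], put $e(u,t)=I_Z(M_t;x_u\mid M_{u-1})$ for $u\le t$. The chain rule and data processing give
$$e(u,t)=I_Z(M_t;x_u,M_{u-1})-I_Z(M_t;M_{u-1})\le I_Z(M_t;M_u)-I_Z(M_t;M_{u-1}).$$
Telescoping gives $\sum_{u\le t}e(u,t)\le N$. Therefore
$$A_k:=\mathbf E\sum_{t\le2T}\ \sum_{u\le t:\,k_u=k}e(u,t)\qquad\text{satisfies}\qquad\sum_kA_k\le2NT. \tag{8}$$

*Step 2: choosing windows.* Fix $k\in\Sigma$ and let $\tau_k=\lceil2^{-35}r/P_k\rceil$. By (3), $\tau_k\le T$.

For an offset $o\in\{1,\dots,\tau_k\}$, set $t_0=0$ and $t_i=o+(i-1)\tau_k$. Stop at the first $t_W\ge T$. Then $t_W\le2T$ and $W\le3T/\tau_k$. Let $X_i$ consist of the examples of skill $k$ in $(t_{i-1},t_i]$, and let $V_i=M_{t_i}$. We claim that
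$$I_Z(V_i;X_i\mid\Pi_{i-1})\le\sum_{u\in(t_{i-1},t_i]:\,k_u=k}e(u,t_i). \tag{9}$$

Given $Z$, the labels are functions of the inputs. The chain rule expands the left side into terms $I_Z(V_i;x_u\mid U)$, where $U$ consists of $\Pi_{i-1}$ and the earlier inputs of $X_i$. The input $x_u$ is independent of $(U,M_{u-1})$, so also conditioning on $M_{u-1}$ cannot decrease such a term. Given $M_{u-1}$, the pair $(x_u,V_i)$ is independent of $U$. The resulting term is therefore $e(u,t_i)$, which proves (9).

Each time $t$ ends a window for at most one offset. Averaging (9) over the offsets, we can fix one for which
$$\mathbf E\sum_iI_Z(V_i;X_i\mid\Pi_{i-1})\le A_k/\tau_k. \tag{10}$$

*Step 3: applying the relay bound.* Suppose first that $W\le n$. For large $r$ we have $\tau_kP_k\le2^{-34}r$. A given window thus contains more than $r$ examples of skill $k$ with probability at most $(e\tau_kP_k/r)^r\le2^{-32r}$. Some window overflows in this way with probability at most $2^{\lambda+1-32r}\le1/8$.

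Condition on all of $Z$ except $s_k$, and suppose no window overflows. Then $s_k$ is uniform on its set $\Omega$, and the messages $V_i$ form a relay. The inputs of the other skills supply the fresh randomness, and their labels are determined by the fixed supports. The estimate $\hat s_k$ of Lemma 2 is a function of $V_W=M_T$.

Apply Proposition 1, average over the conditioning, and use (10). We obtain
$$\frac12\le\frac14+c_1\frac{A_k/\tau_k+W\ell}{n\ell}.$$
This inequality is trivially true when $W>n$. Since $W\le3T/\tau_k$, in both cases
$$n\ell\,\tau_k\le4c_1(A_k+3T\ell).$$

Sum over $k\in\Sigma$. By (8) and (3),
$$n\ell\sum_{k\in\Sigma}\tau_k\le4c_1\big(2NT+3T\ell|\Sigma|\big)\le56c_1NT .$$
Finally, $\tau_k\ge2^{-35}r/P_k$ and $r\ge\lambda/31\ge\ell/124$. This proves the third inequality in (2). ∎

## E Derivation of the scaling laws

All constants in this appendix may depend on $\alpha$.

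**Proof of Theorem 2.** Any set of $K$ skills satisfies
$$\max 1/P_k\ge K^{\alpha+1},\qquad \sum 1/P_k\ge K^{\alpha+2}/(\alpha+2).$$
By Theorem 1(a), a learner therefore acquires $O(K_*)$ skills. Every other skill contributes at least $P_k/4$ to $\mathbf E\mathcal L$. The frequencies decrease, and $\sum_{k>K}P_k=\Theta((1+K)^{-\alpha})$. This proves the lower bound.

For the upper bound, use the zero predictor if $K_*<4$. Otherwise run the buffer learner on the first $K=\lfloor K_*/4\rfloor$ skills. Lemma 1 applies, and Markov's inequality gives, for $k\le K$,
$$\Pr(\theta_k>T)=O\Big(\frac{\ell k^{\alpha+1}}T+\frac{n\ell^2k^{\alpha+2}}{NT}\Big)=O\big((k/K_*)^{\alpha+1}\big).$$
Each of these $K$ skills contributes $O(K_*^{-\alpha-1})$ to the expected loss. The remaining skills contribute $O(K_*^{-\alpha})$ in total. ∎

**Proof of Corollary 1.** If $NT\le C$, then $K_*\le K_C$, which gives the lower bound. For $N$ in the stated range, we have $N\ge4n\ell$ and $T\ge C/(2N)\ge\ell K_C^{\alpha+1}/2$. Hence $K_*\ge K_C/2$, and Theorem 2 gives the upper bound. ∎

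**Proof of Corollary 2.** Take $K=4n$, $N_0=\lceil\ell K\rceil$ and $T_0=\lceil\ell K^{\alpha+1}\rceil$. By Theorem 2, $\mathcal L^*(N_0,nT_0)$ and $\mathcal L^*(nN_0,T_0)$ are both $\Theta(K^{-\alpha})$. The same theorem gives $\mathcal L^*(N_0,T_0)=\Theta(n^{\alpha/(\alpha+2)}K^{-\alpha})$. The claim follows from
$$\mathcal L^*(N_0,T_0)\le F(N_0)+G(T_0)\le\rho\,\big[\mathcal L^*(N_0,nT_0)+\mathcal L^*(nN_0,T_0)\big].\qquad∎$$

**Proof of Corollary 3.** Theorem 1(a) with $\Sigma=\{1,\dots,K\}$ gives all the lower bounds. For the upper bound, take $T$ to be twice the right side of (1) at $k=K$, rounded up. By Markov's inequality, the buffer learner then acquires each of the first $K$ skills. ∎
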